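# Augmented Quantization with Few Widths: Lower Bounds for Threshold Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Quantization describes the inputs leading to a risk event by a mixture of $\ell$ product measures. Their marginals are Dirac masses or uniform distributions with widths taken from a short list. We study how fast the $p$-Wasserstein error of the best such mixture can decrease. We consider $m\ge2$ independent inputs and a $C^1$ threshold event whose boundary has a point where every input matters. With any fixed finite list, the error has the k-means order $\ell^{-1/m}$, at almost every such threshold, and at every such threshold if the model is monotone. No family of product measures does better than $\ell^{-\gamma}$, where $\gamma=(1+1/p)/(m-1)$. Under a box-counting condition on the boundary, $K$ widths tuned to $\ell$ achieve the exponent
$$\gamma_K=\gamma-\frac{1/p+1/m}{(m-1)\,m^{K}}.$$
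Our main result is that no choice of $K$ widths does better when the output is the sum of uniform inputs and $1\le p\le m/(m-1)$. For this event, and whenever $(m-2)p<m$, reaching the order $\ell^{-\gamma}$ takes $(1+o(1))\log_m\log\ell$ widths. The proof combines a Fourier obstruction to tiling with the existence of an approximate common divisor for any $K$ real numbers.

## 1 Introduction

A risk study based on a numerical simulator often ends with a list of scenarios, meant to describe the input configurations that make the system fail. The accuracy of the list depends on its length and on the shapes that a scenario may take. Sire et al. (2023) produce such lists by *Augmented Quantization* (AQ). They map each input to a uniform variable and condition on the risk event. They then approximate the resulting distribution, in Wasserstein distance, by a mixture of $\ell$ representatives with independent marginals. In their applications, a marginal is a Dirac mass or a uniform distribution of width $0.25$, $0.5$, $0.75$ or $1$. We call such a list of widths a *menu*. The empty menu gives k-means.

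That work compares the quantization and global errors and shows that its clustering step is consistent. It does not quantify what the uniform marginals gain over k-means, or what another menu could gain. These are the questions studied here.

As an illustration, take two uniform inputs, the event $X_1+X_2>1$, and the $2$-Wasserstein distance. The target is the uniform distribution on a triangle, and the k-means error has order $\ell^{-1/2}$. Now allow one width $w$ of order $\ell^{-1/2}$. Half of the representatives can be squares that fill the triangle, except for a strip of area about $w$. The other half can be Dirac masses in the strip, at spacing about $\sqrt{w/\ell}$. The error falls to order $\ell^{-1}$. For this example we prove the following.

- With any fixed finite menu, the optimal error has order $\ell^{-1/2}$.
- With the best $K$ widths for each $\ell$, it has order $\ell^{-(3/2-2^{-K})}$.
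- With arbitrary product measures as representatives, it has order $\ell^{-3/2}$.

The constructions are simple, and the contribution lies in the lower bounds. These have to cover boxes that overlap, carry arbitrary weights, degenerate in some directions, or have incommensurable sides.

Section 2 formulates the problem and states the results. Section 3 presents the steps of the main lower bound. Section 4 gives toy problems, and Section 5 returns to the analytical test case of Sire et al. (2023). Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Limits of augmented quantization

### 2.1 Challenges in bounding the error from below

For Dirac representatives and a compactly supported density on $\mathbb R^m$, the optimal error has order $\ell^{-1/m}$ (Zador, 1982; Graf & Luschgy, 2000). Later work treats, among other settings, manifolds (Kloeckner, 2012) and equal weights (Quattrocchi, 2024). Hamm and Khurana (2023) give upper bounds for more general structured approximations. The classical lower bound rests on the fact that $\ell$ small balls hold little mass. This argument fails for AQ, where one representative may have full support.

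Obstructions for boxes with prescribed sides are known in tiling theory. A box with a side in $\lambda\mathbb Z$ is orthogonal to the wave $\exp(2\pi\mathrm i(x_1+\dots+x_m)/\lambda)$. This is the idea behind de Bruijn's (1969) theorem on bricks (see also Wagon, 1987; Kolountzakis, 2004). Keleti et al. (2022) handle arbitrary real lengths by rescaling them close to integers with Dirichlet's theorem. We use both ideas.

Those results concern exact tilings. For a Wasserstein bound, the relative accuracy required of the widths depends on the period $\lambda$, and Dirichlet's theorem controls that period too loosely. Section 3.1 provides the arithmetic statement that we need. To our knowledge, the optimal error as a function of the size of the menu has not been determined before.

### 2.2 Problem formulation

Let $m\ge2$, $1\le p<\infty$ and $\Omega=(0,1)^m$. The inputs are independent and have been mapped to uniform variables. In these variables the model is a function $g\in C^1(\Omega)$. The risk event is
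$$A=\{x\in\Omega: g(x)>t\},$$
assumed nonempty. The conditional distribution $\mu$ has density $D\mathbf 1_A$, where $D=1/|A|$.

For a finite menu $\Sigma\subset(0,\infty)$, let $\mathcal R_\Sigma$ be the family of product measures whose marginals are Dirac masses or uniform distributions on intervals with lengths in $\Sigma$. Let $\mathcal R_\otimes$ be the family of all product probability measures on $\mathbb R^m$. Supports may overlap and may leave the cube.

**Definition 1 (Optimal errors).** For a family $\mathcal R$ and integers $\ell\ge1$, $K\ge0$,
$$e_\ell(\mathcal R):=\inf\ \mathcal W_p\Big(\mu,\sum_{j=1}^{\ell}\omega_jR_j\Big),\qquad e_{\ell,K}:=\inf_{\operatorname{card}\Sigma\le K}e_\ell(\mathcal R_\Sigma).$$
The first infimum is over all $R_j\in\mathcal R$ and all probability vectors $(\omega_j)$.

In $e_{\ell,K}$, the menu may depend on both $\ell$ and the event. Some assumption on the event is needed, since a box is represented exactly by one product measure.

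**Definition 2 (Oblique point).** A point $x^0\in\Omega$ is *oblique* if $g(x^0)=t$ and $\partial_ig(x^0)\ne0$ for every $i$.

**Definition 3 (Regular event).** The event is *regular* if there is $C_A\ge1$ such that, for each $w\in\{1,\frac12,\frac14,\dots\}$, at most $C_Aw^{1-m}$ closed dyadic subcubes of $[0,1]^m$ of side $w$ meet $\partial A$.

Convex events are regular. So are events for which $t$ is a regular value of a $C^1$ extension of $g$ to $\mathbb R^m$. Our main example is the *sum event*, given by $g(x)=x_1+\dots+x_m$ and $0<t<m$. It is regular and has an oblique point.

We write $\mathcal H$ for the $(m-1)$-dimensional Hausdorff measure and $E^h$ for the closed $h$-neighbourhood of a set $E$. Markov's inequality, applied to an optimal coupling, gives
$$\alpha(E)\le\beta(E^h)+\big(\mathcal W_p(\alpha,\beta)/h\big)^p\tag{1}$$
for all probability measures $\alpha,\beta$ and Borel sets $E$. Unless stated otherwise, the positive constants $c,C$ depend only on $m,p,g,t$ and may change from line to line.

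### 2.3 From k-means to general product representatives

We first keep the menu fixed. Let $\Lambda$ be the additive group generated by $\Sigma$. It is countable, and it is dense if two widths are incommensurable.

**Definition 4 (Non-resonance).** An oblique point is *non-resonant* for $\Sigma$ if it has a neighbourhood $V$ with the following property. For every $z\in\Lambda^m$, we have $\nabla g(x+z)=\nabla g(x)$ for $\mathcal H$-almost every $x\in V$ such that $x+z\in\Omega$ and $g(x)=g(x+z)=t$.

**Proposition 1 (Fixed menus have the k-means rate).** *Let $\Sigma$ be finite, and suppose that the event has an oblique point. If $g$ is monotone in each coordinate, or if this point is non-resonant, then for all $\ell\ge1$*
$$c\,\ell^{-1/m}\le e_\ell(\mathcal R_\Sigma)\le C\,\ell^{-1/m},$$
*where $c$ also depends on $\Sigma$. Moreover, given $g$ and $\Sigma$, for Lebesgue-almost every $t$ all oblique points are non-resonant.*

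The proof is in Appendix A. It shows that point masses must carry a positive fraction of the weight, however large $\ell$ is. At the other extreme, we may remove every restriction on the marginals.

**Proposition 2 (Limit for all product representatives).** *If the event has an oblique point, then for all $\ell\ge1$*
$$e_\ell(\mathcal R_\otimes)\ge c\,\ell^{-\gamma},\qquad \gamma:=\frac{1+1/p}{m-1}.$$

The proof is in Appendix B.

### 2.4 Errors with tuned widths

Define
$$\gamma_K:=\gamma-\frac{1/p+1/m}{(m-1)m^K},\qquad \theta:=\min\Big(\frac1p+\frac1m,\ 2-m+\frac mp\Big).$$
The sequence $\gamma_K$ increases from $\gamma_0=1/m$ to $\gamma$. We have $\theta>0$ exactly when $(m-2)p<m$. We have $\theta=1/p+1/m$ exactly when $p\le m/(m-1)$.

**Proposition 3 (Construction with $K$ widths).** *If the event is regular, then $e_{\ell,K}\le C\ell^{-\gamma_K}$ for all $\ell\ge1$ and $K\ge0$, with $C$ independent of $K$.*

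The proof is in Appendix C. The next statement is our main result.

**Proposition 4 (Lower bound with $K$ widths).** *Consider the sum event, and suppose that $(m-2)p<m$. For all $\ell\ge1$ and $K\ge0$,*
$$e_{\ell,K}\ \ge\ \frac{c}{(K+1)^{8\theta}}\ \ell^{-\gamma+\frac{\theta}{(m-1)m^K}},\tag{2}$$
*with $c$ independent of $K$. In particular, if $1\le p\le m/(m-1)$, then for every fixed $K$*
$$e_{\ell,K}\asymp\ell^{-\gamma_K}.$$

The exponent is thus exact for $\mathcal W_1$ in every dimension, and for $\mathcal W_2$ with two inputs. Since the constant in (2) is only polynomial in $K$, we can also let the menu grow with $\ell$.

**Proposition 5 (Number of widths needed).** *Call a sequence $(K_\ell)$ sufficient if $e_{\ell,K_\ell}=O(e_\ell(\mathcal R_\otimes))$.*

1. *For the sum event with $(m-2)p<m$, we have $e_\ell(\mathcal R_\otimes)\asymp\ell^{-\gamma}$. The sequence $\lceil\log_m\log\ell\rceil$ is sufficient, and every sufficient sequence satisfies $K_\ell\ge(1-o(1))\log_m\log\ell$.*
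2. *For any $m\ge2$ and $p\ge1$, consider the event $x_1+x_2>t$ with $0<t<2$. The sequence $\lceil\log_2\log\ell\rceil+1$ is sufficient, and every sufficient sequence satisfies $K_\ell\ge(1-o(1))\log_2\log\ell$.*

## 3 Lower bound steps

The proof of Proposition 4 has three steps. We find a period that almost divides all the widths. We show that a wave with this period separates $\mu$ from every mixture. We then choose the scales.

### 3.1 Finding a period from the widths

**Proposition 6 (Approximate common divisor).** *Let $B_K:=12(6K^2+1)^4$. For every $v\in\mathbb R^K$ and every $T\ge1$, there is a real number $q$ such that*
$$T\le q\le(B_KT)^{m^K}\qquad\text{and}\qquad\operatorname{dist}(v,q\mathbb Z^K)\le q^{1/m}.$$

The range for $q$ does not depend on $v$. The case $K=1$ shows where the power $m$ comes from. If $|v|\ge T$, some $q\in[T,2T]$ divides $v$ exactly. If $|v|<T$, then $q=T^m$ works.

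For general $K$, each failed attempt yields a new approximate integer relation between the coordinates of $v$, so at most $K$ attempts fail. The delicate point is to lose only a power $m$ at each failure. The proof is in Appendix D.

### 3.2 Finding an obstruction from the period

**Proposition 7 (Fourier obstruction).** *For the sum event, there are $c,c_0,\lambda_0\in(0,1]$ with the following property. Let $\ell\ge1$ and $q\ge1$, and put*
$$h=(c_0/\ell)^{1/(m-1)},\qquad\lambda=qh,\qquad r=q^{1/m}h.$$
*If $\lambda\le\lambda_0$ and every element of $\Sigma$ is within $r$ of $\lambda\mathbb Z$, then*
$$e_\ell(\mathcal R_\Sigma)\ge c\,h^{1+1/p}q^{\theta}.$$

The jump of the density gives $\mu$ a Fourier coefficient of order $\lambda$ at period $\lambda$. A box of bounded density contributes only $O(r^m)$ to this coefficient, whatever its size, and $\ell r^m=c_0\lambda$. The difference must be paid for by transport. The proof is in Appendix E.

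### 3.3 Choosing the scales

*Proof of Proposition 4.* Take $h$ and $\lambda_0$ as in Proposition 7, and set
$$T:=B_K^{-1}(\lambda_0/h)^{m^{-K}}\ \ge\ \lambda_0B_K^{-1}\,\ell^{\frac1{(m-1)m^K}}.$$
We claim that $e_{\ell,K}\ge c\,\ell^{-\gamma}T^\theta$. If $T<1$, this follows from Proposition 2, since $\theta>0$.

Suppose that $T\ge1$, and let $\Sigma$ have at most $K$ elements. Let $v\in\mathbb R^K$ list the numbers $w/h$ for $w\in\Sigma$, padded with zeros. Proposition 6 gives $q\in[T,\lambda_0/h]$ such that every width is within $q^{1/m}h$ of $qh\mathbb Z$. Proposition 7 then proves the claim.

Since $B_K\le C(K+1)^8$, we obtain (2). If $p\le m/(m-1)$, the exponent in (2) equals $-\gamma_K$, and Proposition 3 gives the matching upper bound. $\square$

*Proof of Proposition 5.* If $m^K\ge\log\ell$, then $\ell^{\gamma-\gamma_K}$ is bounded. Propositions 2 and 3 therefore give $e_\ell(\mathcal R_\otimes)\asymp\ell^{-\gamma}$ and the sufficiency in part 1. For any sufficient sequence, (2) implies $\log\ell\le Cm^{K_\ell}\log(K_\ell+2)$, with $C$ depending on the sequence. Taking logarithms proves the necessity.

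For part 2, we mark the dimension by a superscript. Projection on the first two coordinates preserves the families of representatives and does not increase $\mathcal W_p$. Conversely, appending uniform marginals on $[0,1]$ to a planar mixture adds no error and uses at most one more width. Hence
$$e^{(m)}_{\ell,K+1}\le e^{(2)}_{\ell,K}\le e^{(m)}_{\ell,K},\qquad e^{(m)}_\ell(\mathcal R_\otimes)=e^{(2)}_\ell(\mathcal R_\otimes).$$
In dimension two, part 1 applies for every $p$. $\square$

## 4 Toy problems

The table gives the exact exponents for the sum event in three cases covered by Proposition 4.

| $(m,p)$ | Any fixed menu | 1 tuned width | 2 tuned widths | 4 tuned widths | All product measures |
|---|---|---|---|---|---|
| $(2,1)$ | $1/2$ | $5/4$ | $13/8$ | $61/32$ | $2$ |
| $(2,2)$ | $1/2$ | $1$ | $5/4$ | $23/16$ | $3/2$ |
| $(3,1)$ | $1/3$ | $7/9$ | $25/27$ | $241/243$ | $1$ |

A second example shows that Proposition 1 must exclude some thresholds when the model is not monotone. Write $x'=(x_1,\dots,x_{m-1})$ and take
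$$g(x)=-\big(x_m-\phi(x')\big)^2,\qquad\phi(x')=\frac14+\frac{x_1+\dots+x_{m-1}}{2m},\qquad t=-\frac1{64}.$$
The event has oblique points. However, $\mu$ is the law of $(X',\phi(X')+Z)$, where $X'$ is uniform on $[0,1]^{m-1}$ and $Z$ is independent and uniform on $[-\frac18,\frac18]$. Rounding $X'$ to a grid gives a mixture of at most $\ell$ segments of length $1/4$, with error $O(\ell^{-1/(m-1)})$.

## 5 Application to sensitivity analysis

### 5.1 Analytical test case

Sire et al. (2023) study a variant of the Ishigami function. In its original variables, which are uniform on $(-\pi,\pi)^3$, it reads
$$Y(x)=F(x_1,x_3)+4\sin^2x_2,\qquad F(x_1,x_3)=(1+0.2x_3^3)\sin x_1.$$
Their threshold is close to $5.63$. We check our assumptions for every $t\in(5,6)$.

The critical values of $Y$ on $\mathbb R^3$ belong to $\{-1,0,1,3,4,5\}$, so the event is regular. Taking $x_1=\pi/3$ and $x_2=\pi/4$, and solving $Y=t$, gives an oblique point with $x_3\in(2,3)$.

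In these variables, their menu generates $\Lambda=\frac\pi2\mathbb Z$. Near the oblique point, the level set is a graph over $(x_1,x_3)$. Suppose that $Y(x+z)=t$ on a part of this graph of positive area, for some $z\in\Lambda^3$. The shift turns $\sin^2x_2$ into itself or into $1-\sin^2x_2$. Accordingly, the shifted function $F$ equals $F$ or $2t-4-F$ on a set of positive measure, and hence everywhere by analyticity. In the second case, averaging over $x_1$ gives $t=2$, which is excluded. In the first case $Y(\cdot+z)=Y$, so the gradients agree. The point is therefore non-resonant.

For $p=2$, Propositions 1 to 3 now give three conclusions.

- With the menu $\{0.25,0.5,0.75,1\}$, the optimal error has order $\ell^{-1/3}$, as for k-means.
- With four widths tuned to $\ell$, it is $O(\ell^{-181/243})$, an exponent of about $0.745$.
- No family of representatives with independent marginals has an exponent above $0.75$.

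### 5.2 Mixtures estimated from a sample

The lower bounds hold for every mixture. They therefore apply to the distance between $\mu$ and the output of any algorithm, at any sample size. Proposition 4 also allows the widths to be learned from the data.

They also constrain the criterion that AQ minimizes. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Proposition 1 of Sire et al. (2023) states that the quantization error $\mathcal E_p(\boldsymbol C,\boldsymbol R)$ of a clustering is at least the $\mathcal W_p$ distance between $\mu_n$ and the associated mixture. For $\ell$ representatives in $\mathcal R$, the triangle inequality then gives
$$\mathcal E_p(\boldsymbol C,\boldsymbol R)\ge e_\ell(\mathcal R)-\mathcal W_p(\mu_n,\mu).$$
The last term tends to zero almost surely as $n\to\infty$.

## 6 Summary and perspectives

Under the assumptions of Proposition 1, no change to the clustering or perturbation steps of AQ can improve on the k-means exponent while the menu stays fixed. Tuning the widths to $\ell$ does improve it for regular events. For the sum event and $p\le m/(m-1)$, each added width divides the distance to the limiting exponent by exactly $m$.

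These statements concern the order of the error as $\ell$ grows. They do not assess the interpretability of a description with three scenarios, or the constant factor that a fixed menu may gain.

Two questions remain open. The first is the exact exponent for $K\ge1$ and $p>m/(m-1)$, a range that includes $p=2$ with three or more inputs. Our bounds do not match there. The second is whether curved boundaries allow a better exponent than $\gamma_K$, since Proposition 7 relies on the large Fourier coefficient of a flat boundary.

## References

Ambrosio, L., Fusco, N., & Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems*. Oxford University Press.

de Bruijn, N. G. (1969). Filling boxes with bricks. *American Mathematical Monthly, 76*, 37–40.

Graf, S., & Luschgy, H. (2000). *Foundations of quantization for probability distributions*. Springer.

Green, B., & Tao, T. (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Annals of Mathematics, 175*, 465–540.

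Hamm, K., & Khurana, V. (2023). *Structured approximations of measures*. arXiv:2310.09149.

Håstad, J. (1988). Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica, 8*, 75–81.

Keleti, T., Lacina, S., Liu, C., Liu, M., & Tuirán Rangel, J. R. (2022). *Tiling of rectangles with squares via Diophantine approximation*. arXiv:2201.11545.

Kloeckner, B. (2012). Approximation by finitely supported measures. *ESAIM: Control, Optimisation and Calculus of Variations, 18*, 343–359.

Kolountzakis, M. N. (2004). *Filling a box with translates of two bricks*. arXiv:math/0409381.

Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics, 44*, 660–681.

Quattrocchi, F. (2024). *Asymptotics for optimal empirical quantization of measures*. arXiv:2408.12924.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science, 106*, 385–390.

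Scott, C., & Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory, 52*, 1335–1353.

Sire, C., Rullière, D., Le Riche, R., Rohmer, J., Richet, Y., & Pheulpin, L. (2023). *Augmented quantization: Mixture models for risk-oriented sensitivity analysis*. arXiv:2309.08389.

Wagon, S. (1987). Fourteen proofs of a result about tiling a rectangle. *American Mathematical Monthly, 94*, 601–617.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory, 28*, 139–149.

## Appendix A. Proof of Proposition 1

The upper bound follows by placing Dirac masses on a grid. For the lower bound, suppose that there are mixtures $\nu_n$ of $\ell_n$ elements of $\mathcal R_\Sigma$ with $\ell_n^{1/m}\mathcal W_p(\mu,\nu_n)\to0$. We show that $\mu$ is then an exact mixture of segments, and that its jumps make this impossible. We use the area and coarea formulas (Ambrosio et al., 2000, Chapter 2).

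### A.1 Reduction to segments

Apply (1) to the set of locations of the point masses of $\nu_n$, with $h=\varepsilon\ell_n^{-1/m}$. Their total weight is at most $D(2\varepsilon)^m+o(1)$. Since $\varepsilon$ is arbitrary, this weight tends to zero.

Let $\mathbf e_i$ be the $i$th basis vector, and let $U_{i,w}$ be the uniform probability measure on the segment $[0,w]\mathbf e_i$. Every representative other than a point mass has the form $\alpha*U_{i,w}$ for some $i$ and some $w\in\Sigma$. Grouping these representatives, we find that
$$\sum_{i=1}^m\sum_{w\in\Sigma}\alpha^n_{i,w}*U_{i,w}\to\mu\quad\text{weakly},$$
where the $\alpha^n_{i,w}$ are nonnegative measures of mass at most one. They are tight, because $(\nu_n)$ is tight and the segments are bounded. Along a subsequence, we obtain
$$\mu=\sum_{i=1}^m\mu_i,\qquad\mu_i=\sum_{w\in\Sigma}\alpha_{i,w}*U_{i,w}.$$

Fix $i$ and write $x=(y,s)$, where $s=x_i$. The $y$-marginal of $\alpha_{i,w}$ is dominated by that of $\mu$, so it is absolutely continuous. We may therefore disintegrate $\alpha_{i,w}=\alpha^y_{i,w}(ds)\,dy$ with finite measures $\alpha^y_{i,w}$. Then $\mu_i$ has the density
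$$f_i(y,s)=\sum_{w\in\Sigma}w^{-1}\alpha^y_{i,w}\big((s-w,s]\big).$$
This function of $s$ is right-continuous with left limits. After setting the measures $\alpha^y_{i,w}$ to zero for a null set of $y$, we have $0\le f_i\le D$ everywhere. The jump of $f_i$ in direction $\mathbf e_i$ is
$$J_i(y,s)=\sum_{w\in\Sigma}w^{-1}\Big(\alpha^y_{i,w}(\{s\})-\alpha^y_{i,w}(\{s-w\})\Big).$$
Since $\Sigma\subset\Lambda$, it follows that
$$\int\sum_s|J_i(y,s)|\,dy<\infty,\qquad\sum_{s\in s_0+\Lambda}J_i(y,s)=0\quad\text{for all }y,s_0.\tag{3}$$

### A.2 Jumps along the translates of the boundary

Reflect coordinates so that all partial derivatives of $g$ are positive at the oblique point. Choose an open cube $V$ around this point, with closure in $\Omega$, on which $\partial_ig\ge b>0$ for all $i$. In the non-resonant case, take $V$ inside the neighbourhood of Definition 4. Put
$$\Gamma=V\cap\{g=t\},\qquad E=\bigcup_{z\in\Lambda^m}(\Gamma+z).$$
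All components of the unit normal $\mathbf n=\nabla g/|\nabla g|$ on $\Gamma$ are bounded below by a positive constant. Each translate of $\Gamma$ is a graph in every coordinate direction, with $dy=\mathbf n_i\,d\mathcal H$. In particular $\mathcal H(E\cap\partial\Omega)=0$.

At $\mathcal H$-almost every point of $E$, the function $f=D\mathbf 1_A$ has one-sided limits in direction $\mathbf e_1$, with a jump $J\ge0$. Indeed, $J=0$ outside the closed cube. In the monotone case, $f$ is nondecreasing along $\mathbf e_1$ inside $\Omega$. In the non-resonant case, almost every point of $E\cap\Omega$ satisfies either $g\ne t$, which gives $J=0$, or $g=t$ and $\partial_1g>0$, which gives $J=D$. In both cases $J=D$ on $\Gamma$, so
$$\int_EJ\,d\mathcal H>0.\tag{4}$$

We next compare jumps taken in different directions. Fix $z\in\Lambda^m$ and $\chi\in C_c(V)$. For a bounded Borel function $G$, put
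$$I_\varepsilon(G)=\frac1\varepsilon\int_V\chi(x)\,G(x+z)\big(\mathbf 1_{\{t<g(x)<t+\varepsilon\}}-\mathbf 1_{\{t-\varepsilon<g(x)<t\}}\big)\,dx.$$
Suppose that $G$ has one-sided limits in direction $\mathbf e_i$ at almost every point of $\Gamma+z$, with jump $J_G$. On each line in that direction, the integrand is supported on a set of length at most $2\varepsilon/b$. If the line meets $\Gamma$ at $x$, its contribution tends, for almost every such line, to $\chi(x)J_G(x+z)/\partial_ig(x)$. Otherwise its contribution is zero for small $\varepsilon$. By dominated convergence,
$$I_\varepsilon(G)\to\int_\Gamma\frac{\chi(x)\,J_G(x+z)}{|\nabla g(x)|}\,d\mathcal H(x).$$
Since $f=\sum_if_i$ almost everywhere, we have $I_\varepsilon(f)=\sum_iI_\varepsilon(f_i)$. As $\chi$ and $z$ are arbitrary,
$$J=\sum_{i=1}^mJ_i\qquad\mathcal H\text{-almost everywhere on }E.\tag{5}$$

### A.3 Cancellation of the jumps

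Remove from $E$ the points that lie on two translates with different normals. Such normals are not parallel, since both have positive components. The removed set therefore lies in countably many submanifolds of dimension $m-2$, and it is $\mathcal H$-null. The remaining set $E'$ is invariant under $\Lambda^m$ and carries a well-defined, $\Lambda^m$-invariant normal $\mathbf n$.

Split $E'$ into countably many disjoint Borel subsets of translates of $\Gamma$. The area formula gives
$$\int_{E'}J_i\,d\mathcal H=\int\sum_{s:\,(y,s)\in E'}\frac{J_i(y,s)}{\mathbf n_i(y,s)}\,dy,$$
with absolute convergence by (3). For each $y$, the summation set is a union of cosets of $\Lambda$, and $\mathbf n_i$ is constant on each coset. By (3), the sum is zero. With (5), this gives $\int_EJ\,d\mathcal H=0$, which contradicts (4).

### A.4 Almost every threshold

For $z\in\Lambda^m$, let
$$N_z=\{x\in\Omega\cap(\Omega-z): g(x+z)=g(x),\ \nabla g(x+z)\ne\nabla g(x)\}.$$
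This set is empty or a $C^1$ hypersurface, so it is Lebesgue-null. The coarea formula gives
$$\int\mathcal H(N_z\cap\{g=t\})\,dt=\int_{N_z}|\nabla g|\,dx=0.$$
Since $\Lambda^m$ is countable, for almost every $t$ all the sets $N_z\cap\{g=t\}$ are $\mathcal H$-null. Every oblique point is then non-resonant. $\square$

## Appendix B. Proof of Proposition 2

We show that a product measure with much mass near an oblique boundary must either cross the boundary or concentrate on one small cube. This is in the spirit of the corruption bounds for rectangles in communication complexity (Razborov, 1992).

Let $Q_s$ be the closed cube of half-side $s\delta$ centred at the oblique point. After reflections, and for a small fixed $\delta$, we have $Q_2\subset\Omega$ and $0<b_1\le-\partial_ig\le b_2$ on $Q_2$. Put $a=2\sqrt m\,b_2$, so that $g$ is $(a/2)$-Lipschitz on $Q_2$. For $0<h\le\delta/2$, define
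$$L=\{x\in Q_1:|g(x)-t|\le ah\},\qquad O=\{x\in Q_1:g(x)<t-ah\},\qquad H=2ah/b_1.$$
Every axis-parallel line meets $L$ in a set of diameter at most $H$. If one coordinate of a point of $L$ is increased by more than $H$, and the point stays in $Q_1$, then it lies in $O$.

**One representative.** We claim that, for every product probability measure $\rho=\rho_1\otimes\dots\otimes\rho_m$, there is a closed cube $S$ of side $H$ with
$$\rho(L)\le m\,\rho(O)+2^m\rho(S).\tag{6}$$
This is trivial if $\rho(Q_1)=0$. Otherwise, conditioning on $Q_1$ preserves the product form, so we may assume that $\rho$ is supported in $Q_1$. Put
$$M_i=\max_s\rho_i([s,s+H]),\qquad T_i=\{s:\rho_i((s+H,\infty))<M_i\}.$$
The maximum is attained by upper semicontinuity. The set $T_i$ is an upper half-line, and $\rho_i([s,\infty))\le2M_i$ for each $s\in T_i$. Hence $\rho_i(T_i)\le2M_i$.

Consider a line in direction $\mathbf e_i$ that contains a point of $L$ with $x_i\notin T_i$. Its section of $L$ has $\rho_i$-mass at most $M_i$, and its section of $O$ has $\rho_i$-mass at least $M_i$. By Fubini's theorem,
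$$\rho(L\cap\{x_i\notin T_i\})\le\rho(O).$$
The points of $L$ not covered by these $m$ sets lie in $\prod_iT_i$, which has mass at most $2^m\prod_iM_i$. Taking for $S$ the product of the maximizing intervals proves (6).

**The mixture.** Let $\nu=\sum_j\omega_jR_j$ with $R_j\in\mathcal R_\otimes$, and let $W=\mathcal W_p(\mu,\nu)$. Let $S_j$ be the cube associated with $R_j$. Summing (6) gives
$$\nu(L)\le m\,\nu(O)+2^m\nu\Big(\bigcup_jS_j\Big).$$
Since $\mu(O^h)=0$, inequality (1) yields
$$\nu(L)\le(m+2^m)(W/h)^p+2^mD\ell(H+2h)^m.$$

Now let $L_0=\{x\in Q_{1/2}:t<g(x)\le t+ah/2\}$, so that $L_0^h\subset L$. For small $h$, every line in direction $\mathbf e_1$ within a small fixed distance of the oblique point meets $L_0$ in length at least $ah/(2b_2)$. Thus $\mu(L_0)\ge ch$, and (1) gives $\nu(L)\ge ch-(W/h)^p$. Altogether,
$$ch\le C(W/h)^p+C\ell h^m.$$
Take $h=c'\ell^{-1/(m-1)}$ with a sufficiently small constant $c'$. The last term is absorbed, and $W\ge ch^{1+1/p}$. $\square$

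## Appendix C. Proof of Proposition 3

We refine dyadic cubes near the boundary, as is usual for tree approximations (Scott & Nowak, 2006), but we use only $K$ scales. Schedules of the same type appear in batched bandit problems (Perchet et al., 2016).

If $\ell<2C_A$, one Dirac mass suffices after enlarging $C$. Otherwise put
$$h=(2C_A/\ell)^{1/(m-1)}\le1,\qquad\ell_k=2^{k-K-2}\ell\quad(1\le k\le K+1).$$
Then $\sum_k\ell_k<\ell$. Let $\lceil s\rceil_2$ denote the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $s$. Define $w_0=1$ and
$$w_k=\min\Big(w_{k-1},\ \big\lceil(C_Aw_{k-1}/\ell_k)^{1/m}\big\rceil_2\Big),\qquad1\le k\le K+1.$$
Since $C_A/\ell_k=2^{K+1-k}h^{m-1}$, induction gives $w_k\ge h$ for all $k$. In particular,
$$(C_Aw_K/\ell_{K+1})^{1/m}=(h^{m-1}w_K)^{1/m}\le w_K,$$
so the second term attains the minimum when $k=K+1$. The menu is $\{w_1,\dots,w_K\}$.

Let $V_k$ be the union of the closed dyadic subcubes of side $w_k$ that meet $\partial A$. These sets decrease from $V_0=[0,1]^m$, and $|V_k|\le C_Aw_k$.

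For $1\le k\le K$, consider the dyadic cubes of side $w_k$ that lie in $V_{k-1}$ and do not meet $\partial A$. There are none if $w_k=w_{k-1}$. Otherwise there are at most $C_Aw_{k-1}/w_k^m\le\ell_k$. Each is contained in $A$ or disjoint from it. On each cube contained in $A$, use the uniform representative, weighted by the $\mu$-mass of the cube. This reproduces $\mu$ exactly outside $V_K$.

Cut $V_K$ into at most $C_Aw_K/w_{K+1}^m\le\ell_{K+1}$ cubes of side $w_{K+1}$, and move the mass of each cube to its centre. The resulting mixture has at most $\ell$ components, so
$$e_{\ell,K}\le(DC_Aw_K)^{1/p}\sqrt m\,w_{K+1}.$$

To estimate the widths, put $a_k=\log_2(w_k/h)$. Then $a_k\le1+(a_{k-1}+K+1-k)/m$, which gives
$$a_K\le m^{-K}a_0+\sum_{j\ge0}m^{-j}\Big(1+\frac{j+1}m\Big)\le m^{-K}a_0+4,\qquad a_{K+1}\le m^{-K-1}a_0+3.$$
Hence $w_K\le16\,h^{1-m^{-K}}$ and $w_{K+1}\le8\,h^{1-m^{-K-1}}$. We conclude that $e_{\ell,K}\le Ch^{(m-1)\gamma_K}\le C\ell^{-\gamma_K}$, uniformly in $K$. $\square$

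## Appendix D. Proof of Proposition 6

For $K=0$, take $q=T$. Let $K\ge1$ and $\kappa=6K^2+1$. We use the following transference theorem of Håstad (1988). For a full-rank lattice $\mathcal L\subset\mathbb R^K$ and a point $y\notin\mathcal L$, there is a nonzero vector $u$ in the dual lattice such that
$$\operatorname{dist}(u\cdot y,\mathbb Z)\ge\kappa^{-1}|u|\operatorname{dist}(y,\mathcal L).$$
By a linear change of variables, the same holds for any Euclidean norm, with $|u|$ replaced by the dual norm.

Extracting integer relations one at a time is a familiar scheme in quantitative equidistribution (for instance Green & Tao, 2012). To obtain the precise power $m^K$, we also keep track of the volume spanned by the relations.

### D.1 One attempt

For $M>0$, consider the ellipsoid
$$\mathcal B_M=\{M^{-m}(sv+Mz):\ s\in\mathbb R,\ z\in\mathbb R^K,\ s^2+|z|^2\le1\}.$$
It is the unit ball of a Euclidean norm, whose dual norm is
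$$|u|_*=M^{-m}\big((u\cdot v)^2+M^2|u|^2\big)^{1/2}.$$
Put $y=2M^{-m}v$. We say that the attempt at $M$ *succeeds* if $y+\mathcal B_M$ contains an integer point $n$. In that case $n=M^{-m}((2+s)v+Mz)$ with $1\le2+s\le3$ and $|z|\le1$. The number $q=M^m/(2+s)$ then satisfies
$$M^m/3\le q\le M^m,\qquad|v-qn|\le\frac M{2+s}\le q^{1/m}.\tag{7}$$

If the attempt fails, the transference theorem gives $u\in\mathbb Z^K\setminus\{0\}$ with $\operatorname{dist}(u\cdot y,\mathbb Z)>|u|_*/\kappa$. The left side is at most $1/2$, and it is also at most $|u\cdot y|$. Therefore
$$|u\cdot v|\le\frac\kappa2M^m,\qquad M|u|\le\frac\kappa2M^m,\qquad|u\cdot v|>\frac{M|u|}{2\kappa}.\tag{8}$$

### D.2 Iteration

Suppose that $j\ge0$ failures have produced linearly independent integer vectors $u_1,\dots,u_j$. We use the following notation:

- $S_j$ is their span.
- $G_j$ is the $j$-dimensional volume of the parallelepiped that they span, with $G_0=1$. Its square is a positive integer, so $G_j\ge1$.
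- $P_j$ is the length of the orthogonal projection of $v$ on $S_j$, with $P_0=0$.

We make the next attempt at
$$M_j=\max\big(2\kappa P_j,\ (3T)^{1/m}\big).$$
Suppose that it fails, and let $u$ satisfy (8). Every $u'\in S_j$ has $|u'\cdot v|\le|u'|P_j\le M_j|u'|/(2\kappa)$. The last inequality of (8) thus shows that $u\notin S_j$, and we set $u_{j+1}=u$. In particular, some attempt with index $j\le K$ succeeds.

It remains to bound $M_j$. Let $u^\perp$ be the component of $u$ orthogonal to $S_j$. Put $\tau=|u^\perp|=G_{j+1}/G_j$, so that $\tau\le|u|$. We have
$$P_{j+1}\le P_j+|u^\perp\cdot v|/\tau,\qquad|u^\perp\cdot v|\le|u\cdot v|+|u|P_j.$$
By (8),
$$\tau P_{j+1}\le2|u|P_j+|u\cdot v|\le\frac{M_j|u|}\kappa+\frac\kappa2M_j^m\le\kappa M_j^m.$$
We also have $\tau(3T)^{1/m}\le M_j|u|\le\kappa M_j^m/2$. Together these give $\tau M_{j+1}\le2\kappa^2M_j^m$. Since $G_j\ge1$,
$$G_{j+1}M_{j+1}\le2\kappa^2G_jM_j^m\le2\kappa^2(G_jM_j)^m.$$
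Put $\beta=(2\kappa^2)^{1/(m-1)}$ and $Z_j=\beta G_jM_j$. Then $Z_{j+1}\le Z_j^m$, and so
$$3T\le M_j^m\le Z_j^m\le(Z_0^m)^{m^j}=(3\beta^mT)^{m^j}\le(12\kappa^4T)^{m^K}.$$
At the successful attempt, (7) gives the required $q$. $\square$

## Appendix E. Proof of Proposition 7

Let $\nu=\sum_{j=1}^\ell\omega_jR_j$ with $R_j\in\mathcal R_\Sigma$, and let $W=\mathcal W_p(\mu,\nu)$. Put $\xi=2\pi/\lambda$. For a probability measure $\alpha$, write
$$\widehat\alpha=\int e^{\mathrm i\xi(x_1+\dots+x_m)}\,\alpha(dx).$$

### E.1 The coefficient of the target

Let $b$ be the density of the sum of $m$ independent uniform variables on $[0,1]$. It is continuous and piecewise polynomial, with $b(t)>0$ and $b(m)=0$. Two integrations by parts give
$$\widehat\mu=D\int_t^me^{\mathrm i\xi s}b(s)\,ds=-\frac{Db(t)e^{\mathrm i\xi t}}{\mathrm i\xi}+O(\xi^{-2}).$$
There are therefore $c_1>0$ and $\lambda_0\in(0,1]$ such that
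$$|\widehat\mu|\ge c_1\lambda\qquad\text{for }0<\lambda\le\lambda_0.\tag{9}$$
We fix $c_0=\min\big(1,\ c_1/(4\cdot3^mD)\big)$.

### E.2 The coefficient of the mixture

The representative $R_j$ is uniform on a closed, possibly degenerate box with sides $\sigma_{j1},\dots,\sigma_{jm}\in\Sigma\cup\{0\}$. Call it *heavy* if
$$\omega_j>2D\prod_{i=1}^m(\sigma_{ji}+2r).$$
Let $E$ be the union of the heavy boxes, and let $\omega$ be their total weight. Then $\nu(E)\ge\omega$ and $\mu(E^r)\le\omega/2$. By (1), $\omega\le2(W/r)^p$.

A marginal of width $\sigma$ has, at frequency $\xi$, a Fourier coefficient of modulus
$$a(\sigma)=\frac{|\sin(\pi\sigma/\lambda)|}{\pi\sigma/\lambda},\qquad a(0)=1.$$
For $\sigma\in\Sigma\cup\{0\}$, we have $a(\sigma)\le1$ and $\sigma a(\sigma)\le\operatorname{dist}(\sigma,\lambda\mathbb Z)\le r$. Hence $(\sigma+2r)a(\sigma)\le3r$. A representative that is not heavy thus satisfies $\omega_j|\widehat R_j|\le2D(3r)^m$. Since $\ell r^m=c_0\lambda$,
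$$|\widehat\nu|\le2(W/r)^p+2\cdot3^mD\,\ell r^m\le2(W/r)^p+c_1\lambda/2.\tag{10}$$

### E.3 Comparison by transport

The Lipschitz bound $|\widehat\mu-\widehat\nu|\le CW/\lambda$ suffices for $p=1$. For larger $p$, we first localize the wave.

Write $\mathcal D=\partial_1\cdots\partial_m$. Let $Z$ be the union of $\partial A$ and of the vertices of the $\ell$ boxes. The distribution $\mathcal D\mu$ is supported on $\partial A$, because the density of $\mu$ is locally constant elsewhere. The distribution $\mathcal DR_j$ is the tensor product of the derivatives of the marginals of $R_j$. It is therefore supported on the vertices of the box, including when the box is degenerate. Thus $\mathcal D(\mu-\nu)$ is supported on $Z$.

Mollifying $\mathbf 1_{Z^{2\lambda}}$ at scale $\lambda$ gives a smooth function $\chi$ that equals $1$ on $Z^\lambda$ and is supported in $Z^{3\lambda}$. Its derivatives of order $k\le m+1$ are bounded by $C\lambda^{-k}$. Put
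$$\psi(x)=(\mathrm i\xi)^{-m}e^{\mathrm i\xi(x_1+\dots+x_m)},\qquad\varphi=\mathcal D(\chi\psi).$$
The function $\mathcal D\psi$ is the original wave, and $(1-\chi)\psi$ vanishes near $Z$. Consequently
$$\widehat\mu-\widehat\nu=\int\varphi\,d(\mu-\nu).$$
By Leibniz's rule, $|\varphi|\le C$ and $|\nabla\varphi|\le C/\lambda$. Moreover, $A$ is a fixed polytope and there are at most $2^m\ell$ vertices, so
$$\mu(Z^{4\lambda})\le C(\lambda+\ell\lambda^m)\le C\lambda q^{m-1}.$$

Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$. The difference $\varphi(X)-\varphi(X')$ vanishes unless $X\in Z^{4\lambda}$ or $|X-X'|>\lambda$. Hölder's and Markov's inequalities give
$$|\widehat\mu-\widehat\nu|\le\frac{CW}\lambda\big(\lambda q^{m-1}\big)^{1-1/p}+C(W/\lambda)^p.\tag{11}$$

### E.4 Conclusion

Combining (9), (10) and (11), and using $r\le\lambda$, we obtain
$$\frac{c_1\lambda}2\le C(W/r)^p+\frac{CW}\lambda\big(\lambda q^{m-1}\big)^{1-1/p}.$$
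One of the two terms on the right is at least $c_1\lambda/4$. If it is the first, then
$$W\ge c\,\lambda^{1/p}r=c\,h^{1+1/p}q^{1/p+1/m}.$$
If it is the second, then
$$W\ge c\,\lambda^{1+1/p}q^{-(m-1)(1-1/p)}=c\,h^{1+1/p}q^{2-m+m/p}.$$
Since $q\ge1$, both cases give $W\ge c\,h^{1+1/p}q^\theta$. $\square$
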